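# A Gibbs phenomenon for kernel estimation of time-varying dynamic networks at brain state switches

Claude

*Autonomous unpublished manuscript*

## Abstract

The time-varying dynamic network (TVDN) model describes brain activity by a linear differential equation with fixed eigenvectors and switching eigenvalues. The eigenvectors are estimated by averaging kernel-weighted least squares fits over time. Some windows straddle a switch, but their share of the recording vanishes with the bandwidth $h$. We determine what these windows contribute as $h\to0$, for noise-free signals with $r$ modes, generic switches and every even log-concave kernel.

For odd $r$, the fitted eigenvalues multiplied by $h$ have limits that do not depend on the dynamics. The error accumulated over one switch has a nonzero limit for $r=2$, grows as $\log(1/h)$ for $r=3$, and grows polynomially for $r\ge4$. We find its leading term and exact order. With seven modes the order is $h^{-2}\log^2(1/h)$ for a Gaussian window and $h^{-18/7}$ for a rectangular one. With one switch and $r\ge3$, the estimated eigenvectors become linearly dependent in the limit. In that case no vanishing truncation threshold restores consistency, for almost every amplitude and recording length. Clipping the local fits before averaging removes the error.

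**Keywords:** Brain state switch; Dynamic mode decomposition; Sliding window; Gibbs phenomenon; Statistical consistency

## 1. Introduction

Resting state brain activity is often modeled as a succession of states separated by abrupt transitions. Jiang et al. (2022) turned this view into the TVDN model. Its eigenvectors, called spatial features, represent networks that persist through the recording. Its eigenvalues give the growth rates and frequencies of those networks in each state.

The spatial features are estimated before the switches are located. A linear system is fitted in a kernel window around every time point, the fitted matrices are averaged, and the average is diagonalized. On clean data, a window inside one state returns the correct matrix. A window that straddles a switch does not, but such windows occupy a time of order $h$. One therefore expects them to be harmless, and Jiang et al. state a consistency theorem with a kernel bias of order $h^2$.

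We ask what a straddling window actually reports, and how much of it survives the averaging. We answer both questions as $h\to0$, for generic switches and even log-concave kernels. Near a switch, the fit reduces to the least squares approximation of a step by a continuous spline. As in the classical Gibbs phenomenon, refining the resolution narrows the disturbance without removing it. Here its height also grows, and with three or more modes its integral diverges. The time average is then governed by the windows that were expected to be negligible.

## 2. Materials and methods

### 2.1. Time-varying dynamic network

The signal is a continuous solution of

$$X'(t)=A(t)X(t),\qquad A(t)=U\Lambda(t)U^{-1},\qquad 0\le t\le T.\tag{1}$$

Here $A(t)$ is real, and $\Lambda(t)$ is diagonal and constant between $M\ge1$ switch times in $(0,T)$. We work in the span of the signal, so $X(t)\in\mathbb R^r$, where $r\ge2$ is the number of modes. The model is held fixed as $h\to0$.

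### 2.2. Estimation of the spatial features

Let $K$ be an even log-concave density, such as the Gaussian, rectangular, Epanechnikov or Laplace kernel, and let $K_h(s)=K(s/h)/h$. Define

$$G_h(t)=\int_0^TK_h(s-t)X(s)X(s)^\top ds,\qquad C_h(t)=\int_0^TK_h(s-t)X'(s)X(s)^\top ds.$$

The local fit and its accumulated error are

$$\hat A_h(t)=C_h(t)G_h(t)^{-1},\qquad \mathcal E_h=\int_0^T\{\hat A_h(t)-A(t)\}\,dt.$$

The fit truncated at level $b$ is $\hat A_h(t)\Pi(t)$, where $\Pi(t)$ is the spectral projector of $G_h(t)$ for the eigenvalues above $b$. The estimator $\hat U$ is an eigenvector matrix of the time integral of the fit. It is *consistent* if it tends to $U$ after permuting and rescaling columns.

With $n$ noisy samples, one uses smoothed moments $\tilde G_n$ (symmetric) and $\tilde C_n$. We take them to be piecewise constant in $t$, so that sums over acquisition times are integrals. We call them *accurate* if

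$$\sup_t\{\|\tilde G_n-G_{h_n}\|+\|\tilde C_n-C_{h_n}\|\}=o_p(h_n^{4r}).\tag{2}$$

Exact moments are accurate. So are moments with error $O_p(n^{-\gamma}h_n^{-q})$, $\gamma>0$, when $h_n=n^{-\epsilon}$ and $\epsilon>0$ is small enough. For random moments, convergence means convergence in probability.

### 2.3. Notation

Write $L=\log(1/h)$, $m=\lfloor r/2\rfloor$, $u_\pm=\max(\pm u,0)$ and $H(u)=1_{\{u>0\}}$. Constants $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the kernel and the model.

**2.3.1. The switch.** At a switch $\tau$, put $x=X(\tau)$ and $A_\pm=A(\tau\pm)$, and let $v=(A_+-A_-)x$ be the jump in velocity. For $1\le k<r$, define $\xi_k\in\mathbb R^r$ by

$$\xi_k^\top A_+^ix=0\ \ (0\le i<k),\qquad \xi_k^\top A_-^jx=0\ \ (0\le j<r-k),\qquad \xi_k^\top A_+^kx=k!.$$

Put $\kappa_k=\xi_k^\top(-A_-)^{r-k}x/(r-k)!$. Then $\xi_k^\top X(\tau+s)$ behaves like $s_+^k+\kappa_ks_-^{r-k}$ for small $s$. Finally, let $W_\pm=\det[x,A_\pm x,\dots,A_\pm^{r-1}x]$.

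**2.3.2. The kernel.** Let $a^*\le\infty$ be the right endpoint of the support of $K$. For $0\le a<a^*$, let $p(a)=\int_a^\infty K$ and $\rho(a)=p(a)/K(a)$. Define

$$\Phi_k(\eta)=\int_0^{a^*}\frac{da}{\rho(a)^k+\eta\,p(a)^{-1/2}},\qquad R(h)=\sum_{k=1}^{m}h^{1-k}\Phi_k(h^{r-2k}).$$

For $|\theta|<a^*$, let $L^2_\theta$ be the $L^2$ space with weight $K(u-\theta)$. For $k,l\ge1$ and $\eta\ne0$, regress $H$ in $L^2_\theta$ on the functions

$$1,\qquad u_+^i\ (1\le i<k),\qquad u_-^j\ (1\le j<l),\qquad u_+^k+\eta u_-^l.\tag{3}$$

Let $\beta_{k,l}(\theta,\eta)$ be the coefficient of the last one, and put $\Psi_{k,l}(\eta)=\int_{-a^*}^{a^*}\beta_{k,l}(\theta,\eta)\,d\theta$. Formula (9) expresses $\beta_{k,l}$ through orthogonal polynomials.

## 3. Results

The results assume Conditions (C1)–(C3) of Appendix A, where they are stated formally and proved. For any even log-concave kernel, these conditions hold for almost every model (1).

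### 3.1. Spurious eigenvalues at a switch

Let $V$ be spanned by $1$ and the functions $u_\pm^j$ with $1\le j<r/2$, together with $u_+^m+\kappa_mu_-^m$ if $r$ is even. Let $e_\theta$ be the residual of $H$ after projection on $V$ in $L^2_\theta$. Theorem 1 shows that, for $|\theta|<a^*$,

$$\det\{\mu I-h\hat A_h(\tau+h\theta)\}\longrightarrow\sum_{j=0}^m\{e_\theta^{(j)}(0+)-e_\theta^{(j)}(0-)\}\,\mu^{r-j}.\tag{4}$$

For odd $r$, this limit depends on neither the true eigenvalues nor the size of the jump.

With five or seven modes, a window centered at the switch reports a pair of eigenvalues $\{\pm i\nu+o(1)\}/h$. For the standard Gaussian kernel,

$$\nu=\sqrt{\frac{8-2\pi}{3\pi-8}}\approx1.10\quad(r=5),\qquad \nu=\sqrt{\frac{20-6\pi}{9\pi-28}}\approx2.05\quad(r=7).$$

For the rectangular kernel on $[-1,1]$, the values are $\sqrt{20/3}$ and $\sqrt{30}$. The fit thus shows a fast oscillation even when every true eigenvalue is real.

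### 3.2. The accumulated error

The main result, Theorem 2, is the expansion

$$\mathcal E_h=\sum_{\text{switches}}v\,w(h)^\top+O\{h^{1/3}R(h)\},\qquad w(h)=\sum_{k=1}^{r-1}h^{1-k}\,\Psi_{k,r-k}(\kappa_kh^{r-2k})\,\xi_k.\tag{5}$$

At each switch $v\ne0$ and $\|w(h)\|\asymp R(h)$. Each switch therefore contributes a rank-one matrix of exact order $R(h)$.

**Table 1.** The order of $R(h)$.

| Kernel | $r=2$ | $3$ | $4$ | $5$ | $6$ | $7$ | $8$ |
|---|---|---|---|---|---|---|---|
| Laplace | $1$ | $L$ | $h^{-1}$ | $h^{-1}L$ | $h^{-2}$ | $h^{-2}L$ | $h^{-3}$ |
| Gaussian | $1$ | $L$ | $h^{-1}$ | $h^{-1}L^{3/2}$ | $h^{-2}$ | $h^{-2}L^2$ | $h^{-3}$ |
| Rectangular | $1$ | $L$ | $h^{-1}$ | $h^{-7/5}$ | $h^{-2}$ | $h^{-18/7}$ | $h^{-22/7}$ |

No even log-concave kernel has a smaller order than the Laplace kernel. If $K$ is supported on $[-1,1]$ with $K(u)\asymp(1-|u|)^\alpha$, and $r\ge4$, then

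$$R(h)\asymp h^{-\sigma},\qquad \sigma=\max_{2\le k\le r/2}\frac{(k-1)(2r-2k+\alpha+1)}{2k+\alpha+1}.\tag{6}$$

The fractional exponents come from windows that have only just reached the switch.

For two and three modes the leading term does not depend on the kernel at all:

$$w(h)=-\frac{\log|\kappa_1|}{1+\kappa_1}\,\xi_1\quad(r=2),\qquad w(h)=\zeta\log(1/h)+O(1)\quad(r=3).\tag{7}$$

Here $\zeta$ is determined by $\zeta^\top x=0$ and $\zeta^\top A_+x=\zeta^\top A_-x=1$. The first formula is read by continuity at $\kappa_1=-1$.

Although the error diverges for $r\ge3$, its trace converges for every $r$, again to a limit independent of the kernel:

$$\operatorname{tr}\mathcal E_h\longrightarrow\sum_{\text{switches}}\log|W_+/W_-|.\tag{8}$$

### 3.3. The spatial features

With one switch and $r\ge3$, (5) and (8) make the normalized time average asymptotically nilpotent. Its eigenvectors therefore become linearly dependent. For any number of switches, any $r\ge2$ and any sequence $h_n\to0$, the untruncated $\hat U$ is inconsistent for all but finitely many positions of the last switch (Corollary 1).

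### 3.4. Truncation and clipping

Jiang et al. (2022) stabilize the fit by truncation. Theorem 3 shows that, with one switch and $r\ge3$, any sequences $h_n\to0$ and $b_n\to0$ give an inconsistent $\hat U$ for almost every amplitude and recording length. A threshold of order at most $h^{2r-2}$ leaves the leading term of (5) in place. A larger threshold discards a true direction of the signal inside every state.

Bounding the fitted matrices does work. If each untruncated fit is projected on a fixed ball containing the true matrices, the accumulated error is $O(hL)$ (Remark 3).

## 4. Discussion and conclusion

On clean data the local fit converges to the truth at every time other than the switches, yet its integral does not converge to the integral of the truth. Within a short window, a signal with $r$ modes spans roughly the polynomials of degree below $r$. At a switch these degrees of freedom are shared between the two sides and are used to approximate the jump in velocity. As the window crosses the switch they pass from one side to the other, one at a time. Each transfer produces one term of $w(h)$.

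The consistency asserted in Theorem 1 and Remark 1 of Jiang et al. (2022) therefore fails for exact or accurate moments. Their argument expands $A$ in a Taylor series across the window and treats the inverse local Gram matrix as bounded. The first step is unavailable at a switch, and the second is ruled out by Lemma 2.

### 4.1. Related methods

The closest work we know is that of Maćešić et al. (2017) on dynamic mode decomposition with moving stencils. They observed numerically that wrong eigenvalues appear at switches and corrupt the accumulated dynamics, and they proposed discarding stencils with large residuals. For a smoothly varying planar rotation with frequency $\omega(t)$, they proved that the growth rate has a persistent bias $\omega'/(2\omega)$. For a jump in frequency, (8) gives $\log|\omega_+/\omega_-|$, the integrated counterpart of their formula. To our knowledge, the universal spectrum (4), the divergence (5) and its rates have not been identified before.

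Several ingredients have precedents. Matrix-weighted averages need not lie between the quantities averaged (Chamberlain and Leamer, 1976). Smooth function spaces reduce to polynomials and splines in the flat limit of kernel methods (Driscoll and Fornberg, 2002; Barthelmé and Usevich, 2021), and Theorem 1 is a limit of this kind. Richards (1991) studied the Gibbs phenomenon for least squares splines. The limit at fixed $\theta$ does not give Theorem 2, because for $r\ge3$ it is not integrable in $\theta$. That theorem needs an expansion that is uniform up to the edge of the window.

### 4.2. Limitations and future directions

The results are asymptotic in $h$, and the constants are not uniform as the jump becomes small. We have not run simulations. We make no claim about the accuracy of TVDN at a fixed bandwidth or about its switch detector. Noise is covered only under (2), and Theorem 3 treats a single switch. It would be useful to know how stronger noise, which itself regularizes the Gram matrix, changes the rates in Table 1.

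## Appendix A. Asymptotic theory

### A1. Regularity conditions

- **C1** $K$ is an even log-concave probability density.
- **C2** At each switch and for each $0\le k<r$, the vectors $x$, $A_+^ix$ $(1\le i\le k)$ and $A_-^jx$ $(1\le j\le r-1-k)$ form a basis.
- **C3** If $r$ is even, then $\Psi_{m,m}(\kappa_m)\ne0$ at each switch.

We assume (C1) and (C2) throughout. By (C2), $\xi_k$ is well defined and $\kappa_k\ne0$. Also, $X(t)$ is a cyclic vector for $A(t)$ on each closed segment. Hence $\Lambda(t)$ has distinct diagonal entries, and $U^{-1}X(t)$ has no zero entry.

Call $B$ *$U$-diagonal* if $U^{-1}BU$ is diagonal. We use two elementary facts.

- **F1** A $U$-diagonal matrix that annihilates some $X(t)$ is zero. In particular, $v\ne0$.
- **F2** If eigenvector matrices of $B_n$ tend to $U$, every limit of scalar multiples of $B_n$ is $U$-diagonal. This holds because the eigenvalues of a convergent sequence of matrices are bounded.

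Extend $X$ and $X'$ by zero outside $[0,T]$. At a switch, put $\xi_0=x/\|x\|^2$ and

$$f_k(s)=\xi_k^\top X(\tau+s),\qquad g_0=1,\qquad g_k(s)=s_+^k+\kappa_ks_-^{r-k}\quad(1\le k<r).$$

The vectors $\xi_0,\dots,\xi_{r-1}$ form a basis, since $f_k$ vanishes to order exactly $k$ at $0+$. Taylor's formula near $0$ and boundedness elsewhere give, for all real $s$,

$$|f_0-g_0|\lesssim|s|,\qquad |f_k-g_k|\lesssim s_+^{k+1}+s_-^{r-k+1}.\tag{T}$$

The first derivatives satisfy the same bounds with exponents lowered by one.

Call $t$ *near* if it is within $4r\rho(0)hL$ of a switch, and *far* otherwise.

### A2. Preliminary results

**Lemma 1.** *Let $Q(u)=\sum q_ju^j$ have degree at most $r$ and coefficient norm $|Q|$. Uniformly in $0\le a<a^*$:*

*(i) $\rho$ is nonincreasing, and $p(a+y\rho(a))\le p(a)e^{-y}$ for $y\ge0$.*

*(ii) $\int_0^\infty Q^2K(u+a)\,du\asymp p\sum_jq_j^2\rho^{2j}$. The zeros of the orthogonal polynomials of degree at most $r$ for this weight are positive and $\asymp\rho$.*

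*(iii) $\int_0^\infty Q^2K(u-a)\,du\asymp|Q(a+\cdot)|^2$, and $(1+a)^{-r}|Q|\lesssim|Q(a+\cdot)|\lesssim(1+a)^r|Q|$.*

*Proof.* We have $\rho(a)=\int_0^\infty K(a+u)/K(a)\,du$, and the integrand is nonincreasing in $a$ by log-concavity. Since $-p'/p=1/\rho$, (i) follows.

The substitution $u=\rho y$ turns the weight in (ii) into $p\,\phi(y)\,dy$, where $\phi(y)=K(a+\rho y)/K(a)\le1$ is a probability density. By (i), its moments are bounded and $\int_0^1\phi>1/2$. By compactness there is $c>0$ such that $\{y\in[0,1]:|S(y)|<c|S|\}$ has length at most $1/4$ for every polynomial $S$ of degree at most $r$. Hence

$$|S|^2\lesssim\int_0^1S^2\phi\le\int_0^\infty S^2\phi\lesssim|S|^2.$$

This gives the first claim. If $(y-y_0)S(y)$ is an orthogonal polynomial for $\phi$, then $y_0=\int yS^2\phi/\int S^2\phi$. This ratio is $\asymp1$, because its numerator is at least $\int_0^1(yS)^2\phi$.

The integral in (iii) lies between the integrals of $Q(a+y)^2K(y)$ over $(0,\infty)$ and over $\mathbb R$. The last claim follows from the binomial theorem. ∎

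**Lemma 2.** *Uniformly on $[0,T]$,*

$$\lambda_{\min}(G_h)\gtrsim h^{2r-2},\qquad\|C_hG_h^{-1/2}\|\lesssim1,\qquad\|\hat A_h\|\lesssim h^{1-r}.$$

*At far times, $\lambda_{\min}(G_h)\lesssim h^{2r-2}$ and $\hat A_h=A+O(h^{2r})$. Changing $G_h$ and $C_h$ by $o(h^{4r})$ changes $\hat A_h$ by $o(h)$.*

*Proof.* Every $t$ is an endpoint of an interval of length $\asymp h$ that lies in one segment and on which $K_h(s-t)\gtrsim1/h$. On that interval, for a unit vector $\xi$,

$$\xi^\top X(t+hu)=\sum_{j<r}\xi^\top A^jX(t)\,(hu)^j/j!+O(h^r).$$

By cyclicity, this polynomial in $u$ has coefficient norm $\gtrsim h^{r-1}$. This proves the first bound. The second is the Cauchy–Schwarz inequality, and the third follows from the first two.

At a far time, the other segments have kernel mass $O(h^{4r})$ by Lemma 1(i). Hence $C_h-A(t)G_h=O(h^{4r})$, which gives the estimate for $\hat A_h$. Choosing $\xi$ orthogonal to $A^jX(t)$ for $j\le r-2$ gives $\xi^\top G_h\xi\lesssim h^{2r-2}$.

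The last claim follows from $\tilde C\tilde G^{-1}-\hat A_h=\{\tilde C-C_h-\hat A_h(\tilde G-G_h)\}\tilde G^{-1}$. ∎

**Lemma 3.** *Let $k+l=r$, with $k,l\ge1$.*

*(i) $\beta_{k,l}(\theta,\eta)=-\eta^{-1}\beta_{l,k}(-\theta,1/\eta)$.*

*(ii) Uniformly in $0\le a<a^*$ and $\eta\ne0$,*

$$|\beta_{k,l}(-a,\eta)|\lesssim(\rho^k+|\eta|p^{-1/2})^{-1},\qquad|\beta_{k,l}(a,\eta)|\lesssim p^{1/2}.$$

*(iii) Let $a_\eta$ solve $p^{1/2}\rho^k=|\eta|$. As $\eta\to0$,*

$$|\Psi_{k,l}(\eta)|\asymp\Phi_k(|\eta|)\asymp\int_0^{a_\eta}\rho^{-k}\,da\gtrsim\log(1/|\eta|).$$

*(iv) $\Psi_{1,l}(\eta)=\log(1/|\eta|)+O(1)$ as $\eta\to0$, and $(1+\eta)\Psi_{1,1}(\eta)=-\log|\eta|$.*

*(v) $\Psi_{k,l}$ is real analytic on $\mathbb R\setminus\{0\}$, and its zeros are isolated.*

*Proof.* Part (i) follows from the reflection $u\mapsto-u$, which sends $H$ to $1-H$.

We next compute $\beta_{k,l}$ at $\theta=-a$. Let $\mathcal B$ be the space of functions that are polynomials of degree below $k$ on $u>0$ and of degree below $l$ on $u<0$. Let $Jf=f(0+)-f(0-)$, let $\chi\in\mathcal B$ represent $J$ on $\mathcal B$, and put $\Gamma=\|\chi\|^2$. The functions in (3) other than the last span $\mathcal B\cap\ker J$. The residual of $f\in\mathcal B$ on this span is $(Jf)\chi/\Gamma$.

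Let $P_+$ and $P_-$ be the monic orthogonal polynomials of degrees $k$ and $l$ for the weights $K(u+a)$ and $K(u-a)$ on $(0,\infty)$. Let $N_\pm$ be their squared norms. Let $P$ equal $P_+(u)$ for $u>0$ and $\eta P_-(-u)$ for $u<0$. Then $P\perp\mathcal B$, and $u_+^k+\eta u_-^l-P$ belongs to $\mathcal B$ and has jump

$$\gamma=\eta P_-(0)-P_+(0).$$

The residuals of $H$ and of the last regressor are thus $\chi/\Gamma$ and $P+\gamma\chi/\Gamma$. Regressing the first on the second gives

$$\beta_{k,l}(-a,\eta)=\gamma/\Delta,\qquad\Delta=\Gamma(N_++\eta^2N_-)+\gamma^2.\tag{9}$$

We have $\Gamma=\Gamma_++\Gamma_-$, where $\Gamma_\pm$ is the maximum of $Q(0)^2/\|Q\|^2$ over the polynomials allowed on the corresponding side. Lemma 1 gives

$$\Gamma_+\asymp1/p,\qquad N_+\asymp p\rho^{2k},\qquad(-1)^kP_+(0)\asymp\rho^k,$$
$$\Gamma_-\lesssim(1+a)^{2r},\qquad N_-\asymp1,\qquad|P_-(0)|\lesssim(1+a)^r.$$

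Put $\varepsilon(a)=(1+a)^rp(a)^{1/2}$, which is bounded and tends to $0$ as $a\to a^*$. Then

$$\Delta\asymp\rho^{2k}+\eta^2/p,\qquad|\eta P_-(0)|\lesssim\varepsilon\Delta^{1/2},\qquad\Gamma_-\lesssim\varepsilon^2\Gamma_+.\tag{10}$$

Since $|\gamma|\le\Delta^{1/2}$, the first bound in (ii) follows. The second follows from the first and (i).

For (iii), put $y=p^{1/2}\rho^k/|\eta|$, a decreasing function of $a$. The integrand of $\Phi_k(|\eta|)$ is $\rho^{-k}y/(1+y)\asymp\Delta^{-1/2}$, and it is $\asymp\rho^{-k}$ on $[0,a_\eta]$. Using $da=-\rho\,dp/p$, its integral beyond $a_\eta$ is at most

$$|\eta|^{-1}\int_0^{p(a_\eta)}\rho\,p^{-1/2}\,dp\le2\rho(a_\eta)^{1-k}.$$

Where $p(a_\eta)\le p\le2p(a_\eta)$ we have $\rho\le2\rho(a_\eta)$, because $K$ is nonincreasing on $[0,\infty)$. This range alone contributes $\gtrsim\rho(a_\eta)^{1-k}$ to $\int_0^{a_\eta}\rho^{-k}$. Hence $\Phi_k\asymp\int_0^{a_\eta}\rho^{-k}$.

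The last integral is at least $\rho(0)^{1-k}\log\{1/(2p(a_\eta))\}$. Since $\rho\ge p/K(0)$, we have $p(a_\eta)^{k+1/2}\lesssim|\eta|$. This gives the logarithmic lower bound.

Now split $\gamma/\Delta$ into its two terms. The term $-P_+(0)/\Delta$ has constant sign and size $\asymp\rho^{-k}y^2/(1+y^2)$, so its integral has size $\asymp\Phi_k$. The other term is $O(\varepsilon\Delta^{-1/2})$. Its integral is $o(\Phi_k)$, because $\varepsilon\to0$ at $a^*$, each compact subinterval of $[0,a^*)$ contributes $O(1)$, and $\Phi_k\to\infty$. By (ii), the range $\theta>0$ contributes $O(1)$. This proves (iii).

For (iv), let $k=1$ and $F_j(a)=\int_0^\infty u^jK(u+a)\,du$. Then $\Gamma_+=1/p$, $P_+(0)=-F_1/p$ and $N_+=F_2-F_1^2/p$. By (10), the quantity $(F_2+\eta^2N_-)/p$ is comparable to $\Delta$ and differs from it by $O(\varepsilon\Delta)$. Therefore

$$\beta_{1,l}(-a,\eta)=\frac{F_1}{F_2+\eta^2N_-}+O(\varepsilon/\rho).$$

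The error is integrable, since $\int\varepsilon\rho^{-1}da=\int_0^{1/2}(1+a)^rp^{-1/2}dp$ and $a\lesssim\log(1/p)$. Since $F_2'=-2F_1$ and $N_-\asymp1$, the main term integrates to $\log(1/|\eta|)+O(1)$.

If also $l=1$, let $g=u_++\eta u_-$, so that $g'=(1+\eta)H-\eta$. Then

$$(1+\eta)\beta_{1,1}=\frac{\operatorname{Cov}_\theta(g',g)}{\operatorname{Var}_\theta g}=\tfrac12\,\partial_\theta\log\operatorname{Var}_\theta g.$$

The limits of the variance at $a^*$ and $-a^*$ have ratio $\eta^{-2}$, which completes (iv).

For (v), fix a real $\eta_0\ne0$. As polynomials in $\eta$, $\Delta$ has coefficients $O(1/p)$ and $\gamma$ has coefficients $O(p^{-1/2})$, while $\Delta(\eta_0)\asymp1/p$. Hence $|\gamma/\Delta|\lesssim p^{1/2}$ on a complex disc about $\eta_0$ that does not depend on $a$. The integral over $\theta<0$ is therefore analytic, and (i) treats $\theta>0$. By (iii), $\Psi_{k,l}$ does not vanish identically on either half-line. ∎

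The next proposition is the uniform expansion behind (5). Put

$$\omega_0=1,\qquad\omega_j=p^{1/2}(h\rho)^j+h^{r-j}\ \ (1\le j<r),\qquad\omega_*=\min_{j\ge1}\omega_j,\qquad E(a)=p^{1/2}/\omega_*.$$

Note that $\omega_*\lesssim h$.

**Proposition 1.** *Uniformly over near times $t=\tau+h\theta$ with $a=|\theta|<a^*$,*

$$\hat A_h(t)-A(t)=v\sum_{k=1}^{r-1}h^{-k}\beta_{k,r-k}(\theta,\kappa_kh^{r-2k})\,\xi_k^\top+O(h^{1/2}L^CE+h^{2r}).\tag{11}$$

*Moreover, $\|\hat A_h\|\lesssim1+E$, $\lambda_{\min}(G_h)\ge L^{-C}\omega_*^2$ and $x^\top G_h^{-1}x\le L^C$.*

*Proof.* Reversing time changes the signs of $A$ and $\hat A_h$, keeps $v$, and replaces $(\xi_k,\kappa_k)$ by $(\xi_{r-k}/\kappa_{r-k},1/\kappa_{r-k})$. By Lemma 3(i) the statement is unchanged, so we may take $\theta=-a$. Norms of functions refer to the weight $K_h(s+ha)$.

*Step 1: conditioning.* Apply Lemma 1(ii) on $s>0$ and Lemma 1(iii) on $s<0$, and add. Since $a\lesssim L$,

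$$L^{-C}\sum_j\alpha_j^2\omega_j^2\le\Big\|\sum_j\alpha_jg_j\Big\|^2\le L^C\sum_j\alpha_j^2\omega_j^2.\tag{12}$$

By (T), $\|f_j-g_j\|\le hL^C\omega_j$, so (12) also holds for the $f_j$. This gives the bound on $\lambda_{\min}$. It also bounds $x^\top G_h^{-1}x=\max_\alpha\alpha_0^2/\|\sum\alpha_jf_j\|^2$.

Let $\alpha_j(y)$ be the coefficient of $f_j$ in the regression of a function $y$ on $f_0,\dots,f_{r-1}$. By (12),

$$|\alpha_j(y)|\le L^C\|y\|/\omega_j.$$

Suppose each normalized regressor $f_j/\omega_j$ is changed by at most $\delta\le h^{1/3}$ in norm. The normal equations and (12) then show that $\alpha_j(y)$ changes by at most $L^C\delta\|y\|/\omega_j$.

*Step 2: reduction to a step function.* Applying $\alpha_j$ componentwise,

$$\hat A_h-A_-=\sum_j\alpha_j(X'-A_-X)\,\xi_j^\top.$$

As a function of $s$, the difference $X'-A_-X-vH$ is $O(s)$ for $s>0$. For $s<0$ it is bounded, and it vanishes back to the previous switch. Its norm is therefore $O(hp^{1/2}+e^{-c/h})$ for some $c>0$, and its contribution lies within the remainder of (11).

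Since $\|H\|=p^{1/2}$, we also have $|\alpha_0(H)|\le L^Cp^{1/2}\lesssim hL^CE$. It remains to compare $\alpha_k(H)$, for $k\ge1$, with

$$B_k=h^{-k}\beta_{k,r-k}(-a,\kappa_kh^{r-2k}).$$

Lemma 3(ii) gives $|B_k|\lesssim p^{1/2}/\omega_k\le E$.

*Step 3: comparison.* If $\omega_k>h^{-1/2}\omega_*$, then $\alpha_k(H)$ and $B_k$ are both $O(h^{1/2}L^CE)$.

Otherwise $h\omega_k\le h^{1/2}\omega_j$ for every $j\ge1$, and Lemma 1 gives

$$\|s_-^{r-j}\|\le L^Ch^{r-j}\le L^Ch\omega_k\le L^Ch^{1/2}\omega_j\qquad(1\le j<k),$$
$$\|s_+^j\|\lesssim p^{1/2}(h\rho)^j\lesssim h\omega_k\le h^{1/2}\omega_j\qquad(j>k).$$

Replace $f_0$ by $1$ and $f_k$ by $g_k$. Replace $f_j$ by $s_+^j$ for $1\le j<k$, and by $\kappa_js_-^{r-j}$ for $j>k$. By Step 1, this changes $\alpha_k(H)$ by $O(h^{1/2}L^CE)$. After the substitution $s=hu$, the new regressors are multiples of those in (3), and the coefficient of $g_k$ is exactly $B_k$.

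This proves (11), and the bound on $\|\hat A_h\|$ follows from it. ∎

### A3. Theorems on the kernel estimator

**Theorem 1.** *Assume (C1) and (C2). Then (4) holds for each $|\theta|<a^*$. If $r$ is odd and $\theta=0$, the limit is*

$$\sum_{j\le m,\ j\text{ even}}Q^{(j)}(0)\,\mu^{r-j},$$

*where $Q$ is the polynomial of degree $m$ with $Q(0)=1$ and $\int_0^\infty u^jQK\,du=0$ for $1\le j\le m$. This limit has $2\lfloor m/2\rfloor$ nonzero roots, none of them real.*

*Proof.* The matrix $h\hat A_h(\tau+h\theta)^\top$ represents differentiation followed by orthogonal projection in $L^2_\theta$, acting on the space $\{\xi^\top X(\tau+hu):\xi\in\mathbb R^r\}$. Use the basis $h^{-k}f_k(hu)$ for $k\le r/2$ and $h^{k-r}f_k(hu)/\kappa_k$ for $k>r/2$. By (T), it converges in $L^2_\theta$, with first derivatives, to the stated basis of $V$. Hence $h\hat A_h^\top$ is similar to a matrix converging to that of the corresponding operator $\mathcal T$ on $V$.

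Piecewise differentiation $D$ maps $V\oplus\mathbb RH$ into itself, and $D^{m+1}=0$. On this space the orthogonal projector onto $V$ is $I-e_\theta J$, where $J$ is the jump at $0$ and $Je_\theta=1$. The determinant formula for a rank-one update gives

$$\mu\det(\mu-\mathcal T)=\det(\mu-D+e_\theta JD)=\mu^{r+1}\{1+JD(\mu-D)^{-1}e_\theta\}=\mu^{r+1}\sum_{j=0}^m\mu^{-j}JD^je_\theta.$$

This is (4).

For odd $r$, the function $\frac12\operatorname{sgn}(u)Q(|u|)$ lies in $V\oplus\mathbb RH$, has jump one, and is orthogonal to $V$ in $L^2_0$. It therefore equals $e_0$, which gives the stated polynomial. As an orthogonal polynomial for $uK(u)$ on $(0,\infty)$, $Q$ has $m$ positive zeros. Hence $Q^{(j)}(0)>0$ for even $j\le m$, and the claim about the roots follows. ∎

For $r=5$ and $r=7$ the nonzero roots are $\pm i\sqrt{Q''(0)}$. Solving the $m$ linear equations for $Q$ gives the values in Section 3.1.

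**Theorem 2.** *Assume (C1) and (C2). Then (5), (7) and (8) hold. If (C3) also holds, then $\|w(h)\|\asymp R(h)$ at each switch.*

*Proof.* Far times contribute $O(h^{2r})$ by Lemma 2. At near times with $|\theta|\ge a^*$, the fit is exact. Over the remaining times, integrate (11) with $dt=h\,d\theta$. By Lemmas 1(i) and 3(ii), extending the integral of the main term to all $|\theta|<a^*$ costs $O(h^r)$. For the remainder,

$$h\int_0^{a^*}E\,da\le\sum_{k=1}^{r-1}h^{1-k}\Phi_k(h^{r-2k})\lesssim R(h).$$

Indeed, a term with $k>r/2$ is at most $h^{1-(r-k)}\int p^{1/2}$, while $R(h)\ge h^{1-m}\Phi_m(1)$. This proves (5).

By Lemma 3(i), with $l=r-k$,

$$h^{1-k}\Psi_{k,l}(\kappa_kh^{l-k})=-\kappa_k^{-1}h^{1-l}\Psi_{l,k}(h^{k-l}/\kappa_k).$$

Thus, for $k<r/2$, Lemma 3(iii) shows that the coefficients of $\xi_k$ and $\xi_{r-k}$ in $w(h)$ both have the order of the $k$th term of $R(h)$. Condition (C3) gives the same for $k=r/2$. The $\xi_k$ are linearly independent, so $\|w(h)\|\asymp R(h)$. The displayed identity and Lemma 3(iv) also give (7), with $\zeta=\xi_1-\xi_2/\kappa_2$.

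For (8), fix a small $\delta>0$. On $[\tau-\delta,\tau+\delta]$ we have $G_h'=C_h+C_h^\top$, apart from boundary terms at $0$ and $T$ that are exponentially small in $1/h$. By Lemma 2,

$$\operatorname{tr}\hat A_h=\tfrac12(\log\det G_h)'+o(1)$$

uniformly there. At an interior time of a segment, Taylor's formula gives $\det G_h(t)\sim c_Kh^{r(r-1)}W(t)^2$. Here $W=\det[X,AX,\dots,A^{r-1}X]$, and $c_K>0$ is the Gram determinant of the functions $u^j/j!$, $0\le j<r$, in $L_0^2$. Since $W(\tau\pm\delta)=e^{\pm\delta\operatorname{tr}A_\pm}W_\pm$, integrating and summing over the switches proves (8). ∎

By Lemma 2, Theorems 1 and 2 hold in probability for accurate moments, as does the following corollary.

**Corollary 1.** *Assume (C1)–(C3), and use no truncation.*

*(i) If $M=1$, $r\ge3$ and $\hat U$ has unit columns, then $\det\hat U\to0$ as $h\to0$.*

*(ii) Let $M\ge1$, $r\ge2$ and $h_n\to0$. With the other parameters fixed, $\hat U$ is consistent for at most finitely many positions of the last switch.*

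*Proof.* In (i), $R(h)\to\infty$. By (5) and (8), the matrices $R(h)^{-1}\int\hat A_h$ are bounded, and each limit point has rank one and trace zero. Such a matrix is not diagonalizable. A subsequence with $|\det\hat U|$ bounded below would produce a diagonalizable limit point.

In (ii), moving the last switch by $\delta$ replaces $x$ by $e^{\delta A_-}x$. Since $e^{\delta A_-}$ commutes with $A_\pm$, this preserves (C2) and each $\kappa_k$, and it conjugates $vw(h)^\top$. Earlier switches are unaffected. Along a subsequence that does not depend on $\delta$,

$$R(h_n)^{-1}\int_0^T\hat A_{h_n}\,dt\longrightarrow B'+e^{\delta A_-}Be^{-\delta A_-},\qquad B\ne0,\quad Bx=0,$$

with $B$ and $B'$ independent of $\delta$. By F1, $B$ has a nonzero off-diagonal entry $B_{ij}$ in the basis $U$. The same entry of the limit is $B'_{ij}+e^{\delta(\lambda_i-\lambda_j)}B_{ij}$, where $\lambda_i\ne\lambda_j$ are eigenvalues of $A_-$. It vanishes for only finitely many $\delta$ in a bounded interval. Now apply F2. ∎

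**Theorem 3.** *Let $X$ solve (1) on $[0,\infty)$ with one switch $\tau$ and $r\ge3$, and assume (C1)–(C3). Fix deterministic sequences $h_n\to0$ and $0\le b_n\to0$. For almost every $c>0$, and then for almost every $T>\tau$, the following holds. The estimator $\hat U$ with threshold $b_n$, computed from any accurate moments of $cX$ on $[0,T]$, is inconsistent.*

*Proof.* By F2, it suffices to find a subsequence along which scalar multiples of the integrated fit converge in probability to a matrix that is not $U$-diagonal. Let $\tilde\Pi_n$ be the projector computed from the data, and write $h=h_n$. By Lemma 2, the truncated fit is $\hat A_h\tilde\Pi_n+o_p(1)$, uniformly in $t$. After passing to a subsequence, one of two cases holds.

*Case 1: $b_n=O(h^{2r-2})$.* At far times, and at near times with $a\ge a^*$, the fit is bounded. Truncation at these times changes the integral by $O(1)$.

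Consider the other near times. With probability tending to one, truncation occurs only where $\lambda_{\min}(G_h)\lesssim h^{2r-2}$. By Proposition 1, this requires $\omega_*\le L^Ch^{r-1}$. Since $\omega_j\ge h^{r-2}$ for $j\ge2$, we then have $\omega_*=\omega_1$ and

$$y:=p^{1/2}\rho\,h^{2-r}\le L^C.$$

As $\rho$ is nondecreasing in $p$, we have $d\log p\le2\,d\log y$. On the set of such times, therefore,

$$h\int E\,da=\int\frac{y}{1+y}\,\frac{dp}{p}\le2\log(1+L^C).$$

Truncation thus changes the integrated fit by $O(\log L)$, whereas $R(h)\gtrsim L$. By (5), the integrated fit divided by $R(h)$ converges along a subsequence to a nonzero matrix that annihilates $x$. By F1, this matrix is not $U$-diagonal.

*Case 2: $b_n/h^{2r-2}\to\infty$.* Fix an integer $T_1>\tau$. It is enough to treat $T<T_1$. Let $G_n$ and $\hat A_n$ be computed exactly from $X$ on $[0,T_1]$, and let $\Pi_n$ be the projector of $G_n$ at threshold $b_n/c^2$.

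We first remove the dependence of the integrand on $T$ and on the noise. Let $Z_n(c)$ be the set of times at which $G_n$ has an eigenvalue within $h^{3r}$ of $b_n/c^2$. For fixed $t$, the values of $c$ in a compact subinterval of $(0,\infty)$ with $t\in Z_n(c)$ have measure $O(h^{3r}/b_n)=O(h^{r+2})$. By Fubini's theorem, there is a subsequence along which $h^{1-r}|Z_n(c)|\to0$ for almost every $c$. Fix such a $c$.

For $t\le T-\sqrt h$, the data moments divided by $c^2$ differ from the exact moments on $[0,T_1]$ by $o_p(h^{4r})$. We use the following consequence of Davis and Kahan (1970). If a symmetric matrix has no eigenvalue within $\epsilon$ of the threshold, a symmetric perturbation of norm $\delta\le\epsilon/2$ moves its projector by $O(\delta/\epsilon)$. Hence $\tilde\Pi_n-\Pi_n=o_p(h^r)$ at these times, outside $Z_n(c)$.

Both fits are $O_p(h^{1-r})$ everywhere and $O_p(1)$ on $[T-\sqrt h,T]$. The integrated fit therefore equals

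$$S_n+\int_0^TA(t)\Pi_n(t)\,dt+o_p(1),\qquad S_n=\int_{\text{near}}\hat A_n\Pi_n\,dt,\tag{13}$$

where $S_n$ and $\Pi_n$ are deterministic and do not depend on $T$.

At near times with $a<a^*$, Lemma 2 and Proposition 1 give

$$\|\hat A_n\Pi_nx\|\lesssim\|G_n^{-1/2}\Pi_nx\|\le\|G_n^{-1/2}x\|\le L^C.$$

At the other near times $\hat A_n=A$. Hence $S_nx\to0$. If $S_n$ is unbounded, a subsequence of $S_n/\|S_n\|$ tends to a nonzero matrix annihilating $x$, and F1 finishes the proof.

Otherwise, pass to a subsequence with $S_n\to S$ and $\Pi_n\to\Pi$ weakly in $L^2(0,T_1)$. The matrix $\Pi(t)$ is symmetric. By Lemma 2, $\operatorname{tr}\Pi_n\le r-1$ at far times for large $n$, so $\Pi(t)\ne I$ almost everywhere.

Next, for $0<t<T_1$, put $z_n=(I-\Pi_n(t))X(t)$. Since $G_n(t)\to X(t)X(t)^\top$,

$$\|z_n\|^4+o(1)=z_n^\top G_nz_n\le b_nc^{-2}\|z_n\|^2\to0.$$

Thus $\Pi(t)X(t)=X(t)$ almost everywhere.

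The limit of (13) is $S+\int_0^TA\Pi\,dt$. Let $\mathcal N$ be the set of $T\in(\tau,T_1)$ for which it is $U$-diagonal. An absolutely continuous function has zero derivative almost everywhere on its zero set. Applying this to the off-diagonal entries shows that $A_+\Pi(T)$ is $U$-diagonal for almost every $T\in\mathcal N$.

For such $T$, the matrix $A_+\{I-\Pi(T)\}$ is $U$-diagonal and annihilates $X(T)$, so it is zero by F1. The range of $I-\Pi(T)$ is therefore a nonzero subspace of $\ker A_+$, and it is orthogonal to $X(T)$. But $\ker A_+$ has dimension at most one. By analyticity and cyclicity, $X(T)$ is orthogonal to a fixed nonzero vector for only finitely many $T\in(\tau,T_1)$. Hence $\mathcal N$ has measure zero. ∎

**Remark 1 (rates).** Lemma 3(iii) gives Table 1 and (6) as follows.

- For the Laplace kernel, $\rho$ is constant and $\Phi_k(\eta)\asymp\log(1/\eta)$. This is the smallest order that the lemma permits.
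- For the Gaussian kernel, $\rho\asymp1/(1+a)$ and $a_\eta^2\asymp\log(1/\eta)$. Hence $\Phi_k(\eta)\asymp\log^{(k+1)/2}(1/\eta)$.
- If $K\asymp(1-|u|)^\alpha$ on $[-1,1]$, then $\rho\asymp1-a$ and $p\asymp\rho^{\alpha+1}$. Hence $\Phi_1(\eta)\asymp\log(1/\eta)$, and $\Phi_k(\eta)\asymp\eta^{-2(k-1)/(2k+\alpha+1)}$ for $k\ge2$.

**Remark 2 (genericity).** Let $\lambda_j^\pm$ be the eigenvalues at a switch. In the basis $U$, the determinant in (C2) is the product of the coordinates of $x$, multiplied by the determinant with rows

$$\big(1,\lambda_j^+,\dots,(\lambda_j^+)^k,\lambda_j^-,\dots,(\lambda_j^-)^{r-1-k}\big).$$

Distinct monomials are linearly independent, so the latter is a nonzero polynomial in the eigenvalues. It remains nonzero when conjugate pairs are written in real and imaginary parts. Thus (C2) holds almost everywhere.

For even $r$, $\kappa_m$ is a rational function of the eigenvalues. It is not constant, since multiplying $A_-$ by $c$ multiplies it by $c^m$. By Lemma 3(v), (C3) also holds almost everywhere. For $r=2$, it says only that $\kappa_1\ne1$.

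**Remark 3 (clipping).** Project each untruncated fit on a fixed Frobenius ball that contains all values of $A$. By Lemma 2, far times contribute $O(h^{2r})$ to the accumulated error. Near times have total length $O(hL)$ and a bounded integrand. The error is therefore $O(hL)$, and it is $O_p(hL)$ for accurate moments. If $\int_0^T\Lambda\,dt$ has distinct diagonal entries, the resulting $\hat U$ is consistent at the same rate.
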